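# Residual-weighted corrections for regression adjustment in randomized experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider design-based estimation of the average treatment effect (ATE) with $n$ units and $p$ covariates. Several corrections to ordinary least squares (OLS) adjustment, including the Neumann-series corrections of Song (2025), add a fixed weighted sum of in-sample residuals. We ask which weights work.

Raising the degree of the Neumann weights does not enlarge their range of validity. Under diffuse leverage, every degree $d$ gives a correctly centered normal limit for $p=o(n^{3/4})$, and this range is sharp. The exponent $(d+2)/(d+3)$ claimed for these estimators is therefore incorrect for $d\ge2$.

The right weights solve one deterministic linear system. They make the estimator exactly unbiased, and in finite samples they minimize the worst-case anticipated variance among all unbiased estimators. We prove that this estimator matches the oracle for $p=o(n/\log^2n)$ under complete, stratified and rerandomized designs. Other weights match the oracle uniformly if and only if they approach these. Slightly more than $\log n$ regressions on simulated assignments suffice to approximate the estimator.

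## 1 Introduction

Regression adjustment uses pre-treatment covariates to sharpen the estimate of an average treatment effect. In the finite-population framework, the potential outcomes and covariates are fixed and only the assignment is random. Adjustment must then be justified without an outcome model.

Freedman (2008) pointed out that OLS adjustment is biased in this framework. For fixed $p$ the bias is negligible, and Lin (2013) showed that fitting each arm separately is asymptotically at least as precise as the difference in means.

With many covariates the bias can be of order $p/n$, which matters once $p$ reaches $n^{1/2}$. Lei and Ding (2021) added a leverage-weighted sum of in-sample residuals and proved asymptotic normality up to about $p=n^{2/3}$. Song (2025) replaced the leverages by *Neumann weights*, obtained by expanding the inverse sample covariance matrix to degree $d$. That paper states that the corrected estimator is asymptotically normal when $p^{d+3}(\log p)^{d+1}=o(n^{d+2})$.

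These estimators share one form: OLS plus the inner product of its residuals with a vector chosen before randomization. We ask how much a correction of this form can achieve, and with which vector.

### 1.1 Contributions

Let $\kappa$ be the largest leverage. Leverage is called diffuse when $\kappa=O(p/n)$.

1. *Exactly unbiased weights* (Sections 3 and 4). The correction removes the entire bias precisely when its weights solve $Kw=b$. Here $K$ is the expected residual-maker matrix and $b$ represents the bias of OLS. A solution exists whenever any unbiased estimator has bounded anticipated variance, and it is optimal among all such estimators (Theorem 2).

2. *Oracle accuracy and all valid weights* (Section 5). Under complete randomization, the exact estimator differs from the oracle by $O(\kappa/n)$ in mean square, provided $\kappa\log^2n$ is small. The bound involves only the Euclidean norms of the population residuals, and it extends to stratification and rerandomization (Theorem 3). It also yields a necessary and sufficient condition on arbitrary weights (Corollary 4).

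3. *Computation* (Sections 3 and 5). A stochastic iteration on $B$ simulated assignments reproduces the exact estimator to first order as soon as $B/\log n\to\infty$ (Proposition 5).

4. *The sharp range of the Neumann corrections* (Sections 5 and 6). We compute the leading bias of the degree-$d$ estimator. It has order $(p/n)^2$ and is the same for all $d\ge2$ (Theorem 6). The threshold is thus $n^{3/4}$ at every degree. This improves the guarantee for the Lei–Ding estimator and disproves Corollary 5 of Song (2025) for $d\ge2$.

### 1.2 Related work

Other corrections already reach large $p$. Chiang, Matsushita and Otsu (2023) analyze leave-one-out fitting up to about $n^{3/4}$. Chang, Middleton and Aronow (2024) and Lu, Yang and Wang (2025) cover $p=o(n)$, and the latter also treat $p\asymp n$; see also Zhao et al. (2024). Their estimators use the full-sample covariance matrix, so their errors depend on the linear part of the outcomes.

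Unbiased adjustment by sample splitting goes back to Mickey (1959). Recent versions include Wu and Gagnon-Bartsch (2018), Abadie et al. (2025), and Lu, Shi, Liu and Ding (2025). Neither unbiasedness nor a nearly linear range of $p$ is therefore new by itself. What we add is the sharp theory of residual-weighted corrections, and a high-dimensional analysis of the estimator that is exactly optimal among all unbiased ones.

The optimality criterion comes from survey sampling (Godambe and Joshi, 1965; Isaki and Fuller, 1982). Patel and Dharmadhikari (1977) studied unbiased translation-invariant linear estimators, which is our case $p=0$. Spiess (2018) studies prior-optimal unbiased estimators in experiments.

The closest antecedent of Theorem 2 is Théberge (2022), who generalizes inverse probability weighting and the Godambe–Joshi bound to an arbitrary positive definite model covariance. In the notation below, our one-arm estimator is the limit of his for the covariance $I+tZZ^\top$ as $t\to\infty$. Our lower bound is a flat-prior, two-arm version of the Godambe–Joshi argument.

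Inverting a bias operator by a Neumann series is the idea behind the iterated bootstrap (Hall and Martin, 1988; Koltchinskii and Zhilova, 2021). From Song (2025) we take the expansion of the OLS remainder and the use of single swaps to control fluctuations. We replace the Poincaré inequality used there by the logarithmic Sobolev inequality of Lee and Yau (1998).

## 2 Setup and background

**Notation.** We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean or operator norm. The symbol $\circ$ denotes the entrywise product, $A^{\circ j}$ the entrywise power, and $A^+$ the pseudoinverse.

### 2.1 Average treatment effect estimation

The potential outcomes $y^{(1)},y^{(0)}\in\mathbb R^n$ are fixed, with means $\mu_1,\mu_0$. The target is $\tau=\mu_1-\mu_0$.

A *design* $\mathbb P$ is a law for the treated set $S_1$, and $S_0=[n]\setminus S_1$. We write $\mathbb E$ for expectation under $\mathbb P$ and set $\pi_{\alpha i}=\mathbb P(i\in S_\alpha)$. When the arm sizes $n_\alpha$ are fixed, $\rho_\alpha=n_\alpha/n$.

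An estimator is a measurable function of the assignment and the observed outcomes. It is *unbiased* if its expectation equals $\tau$ for all potential outcomes.

### 2.2 Regression adjustment

The covariate matrix $X\in\mathbb R^{n\times p}$ has rows $x_i^\top$ and is normalized so that $X^\top\mathbf 1=0$ and $X^\top X=nI$. Put

$$Z=n^{-1/2}[\mathbf 1,X],\qquad P=I-ZZ^\top,\qquad H=XX^\top/n,\qquad h=(H_{ii})_{i\le n}.$$

Let $z_i^\top$ be the rows of $Z$, and let $\kappa=\max_i\|z_i\|^2=1/n+\max_ih_i$. The population residuals $r^{(\alpha)}=Py^{(\alpha)}$ lie in $\mathcal V=\operatorname{range}(P)$.

For $S\subset[n]$, let $T_S$ be the diagonal indicator matrix of $S$, and define

$$G_S=Z^\top T_SZ,\qquad M_S=T_S-T_SZG_S^{-1}Z^\top T_S .$$

We consider designs under which both $G_{S_\alpha}$ are always invertible. The matrix $M_S$ is an orthogonal projection with $M_SZ=0$, so $M_S=PM_SP$. The vector $\hat r^{(\alpha)}=M_{S_\alpha}y^{(\alpha)}$ lists the in-sample residuals of arm $\alpha$, padded with zeros. Lin's estimator is

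$$\hat\tau_{\rm OLS}=\hat\mu_1-\hat\mu_0,\qquad \hat\mu_\alpha=n^{-1}\mathbf 1^\top ZG_{S_\alpha}^{-1}Z^\top T_{S_\alpha}y^{(\alpha)} .$$

It is *equivariant*: adding vectors from the column space of $Z$ to the potential outcomes changes it by the same amount as $\tau$.

An oracle that knows the population regression coefficients has error

$$\hat\tau^{\rm res}=\frac1n\sum_{i\in S_1}\frac{r_i^{(1)}}{\pi_{1i}}-\frac1n\sum_{i\in S_0}\frac{r_i^{(0)}}{\pi_{0i}} .$$

Under complete randomization, this is the difference in means of the residuals.

### 2.3 Neumann corrections

Consider one arm $S$ of size $m$ under complete randomization. Let $\bar x$ and $\bar r$ be the arm means, and put

$$\Sigma=\frac1m\sum_{i\in S}(x_i-\bar x)(x_i-\bar x)^\top,\qquad \Delta=I-\Sigma,\qquad u=\frac1m\sum_{i\in S}(x_i-\bar x)r_i .$$

Then $\hat\mu-\mu=\bar r-\mathsf R$ with $\mathsf R=\bar x^\top\Sigma^{-1}u$. When $\|\Delta\|<1$, the remainder $\mathsf R$ is the sum of the terms $\mathsf R^{[j]}=\bar x^\top\Delta^ju$. Song (2025, Proposition 1) shows that the Neumann weights

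$$\xi_i^{[j]}=\mathbb E\big[\bar x^\top\Delta^j(x_i-\bar x)\mid i\in S\big]\quad\text{satisfy}\quad \mathbb E\,\mathsf R^{[j]}=\tfrac1n\langle\xi^{[j]},r\rangle .\tag{1}$$

The degree-$d$ estimator $\hat\tau^{[d]}$ adds $m^{-1}\sum_{j=0}^d\langle\xi^{[j]},\hat r\rangle$ to $\hat\mu$ in each arm.

**Gaps and motivation.** Identity (1) involves the population residual $r$, whereas the correction uses the fitted residual $\hat r$. Raising $d$ describes the bias of OLS more accurately. It does nothing about the bias introduced by this substitution.

## 3 Method: solving for the residual weights

### 3.1 Motivation and intuition

**Definition 3.1.** For $w_1,w_0\in\mathbb R^n$ chosen before randomization, the *residual-weighted estimator* is

$$\hat\tau(w)=\hat\tau_{\rm OLS}+\tfrac1n\langle w_1,\hat r^{(1)}\rangle-\tfrac1n\langle w_0,\hat r^{(0)}\rangle .$$

Every such estimator is equivariant. Lin's estimator has $w=0$, and the Lei–Ding estimator has $w_\alpha=(n_{1-\alpha}/n_\alpha)h/\rho_\alpha$. The estimator $\hat\tau^{[d]}$ has $w_\alpha^{[d]}=\rho_\alpha^{-1}\sum_{j\le d}\xi_\alpha^{[j]}$.

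The estimate of $\mu_\alpha$ can be written as $n^{-1}a(S_\alpha;w_\alpha)^\top y^{(\alpha)}$, where

$$a(S;w)=T_SZG_S^{-1}Z^\top\mathbf 1+M_Sw,\qquad Z^\top a(S;w)=Z^\top\mathbf 1.\tag{2}$$

Its bias is governed by quantities that depend only on the covariates and the design:

$$K_\alpha=\mathbb E M_{S_\alpha},\qquad b_\alpha=\mathbf 1-\mathbb E\,a(S_\alpha;0),\qquad N_\alpha=P-K_\alpha/\bar\pi_\alpha,$$

where $\bar\pi_\alpha=\max_i\pi_{\alpha i}$.

**Proposition 1 (Bias equation).** *The estimate of $\mu_\alpha$ has bias $n^{-1}\langle K_\alpha w_\alpha-b_\alpha,r^{(\alpha)}\rangle$. The estimator $\hat\tau(w)$ is unbiased if and only if*

$$K_\alpha w_\alpha=b_\alpha,\qquad\alpha=0,1.\tag{3}$$

*If (3) is solvable, all solutions give the same estimator $\hat\tau^\star=\hat\tau(w^\star)$, where $w_\alpha^\star=K_\alpha^+b_\alpha$. Moreover, the partial sums*

$$w_\alpha^{\langle k\rangle}=\bar\pi_\alpha^{-1}\sum_{j=0}^{k-1}N_\alpha^jb_\alpha\quad\text{satisfy}\quad K_\alpha w_\alpha^{\langle k\rangle}-b_\alpha=-N_\alpha^kb_\alpha\tag{4}$$

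*and converge to $w_\alpha^\star$.*

*Proof.* Drop the arm index. By (2), $\mathbb E\,a(S;w)-\mathbf 1=Kw-b$, and this vector lies in $\mathcal V$. This gives the bias formula and (3).

If $Kv=0$, then $\mathbb E\|M_Sv\|^2=v^\top Kv=0$. So adding $v$ to $w$ does not change the estimator.

Finally, $M_S\preceq T_S$ gives $0\preceq K\preceq\bar\pi P$. The eigenvalues of $N$ on the range of $K$ therefore lie in $[0,1)$, and (4) is a telescoping sum. ∎

We write $\hat\tau^{\langle k\rangle}=\hat\tau(w^{\langle k\rangle})$. Under complete randomization, $\sum_{j\le d}P\xi^{[j]}$ approximates $b$. All the Neumann corrections thus aim at $w^{\langle1\rangle}=b/\rho$, the *first term* of (4). That term leaves the bias vector $-Nb$. To go further, one has to invert the deterministic matrix $K$.

### 3.2 Computing the weights from placebo assignments

Equation (3) says that $\mathbb E\,a(S_\alpha;w_\alpha)=\mathbf 1$, so it can be solved by stochastic approximation (Robbins and Monro, 1951). For each arm, draw independent copies $\tilde S_1,\dots,\tilde S_B$ of $S_\alpha$, independently of the experiment. With a step size $\eta$, set

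$$\tilde w_0=0,\qquad \tilde w_t=\tilde w_{t-1}-\eta\,\{a(\tilde S_t;\tilde w_{t-1})-\mathbf 1\}.\tag{5}$$

Let $\tilde\tau_B$ be the residual-weighted estimator that uses the final iterate in each arm. Each step is one least squares solve, costs $O(np^2)$ operations, and uses no outcomes.

## 4 Finite-sample optimality of the exact weights

We compare unbiased estimators by their anticipated variance, that is, their randomization variance averaged over a working model. Let $y^{(\alpha)}=Z\beta_\alpha+\varepsilon^{(\alpha)}$. The pairs $(\varepsilon_i^{(1)},\varepsilon_i^{(0)})$ are i.i.d. centered Gaussian, with variances $\sigma_1^2,\sigma_0^2>0$ and any correlation. Define

$$\operatorname{Risk}(\hat\tau)=\sup_{\beta_1,\beta_0}\mathbb E_\varepsilon\,\mathbb E(\hat\tau-\tau)^2 .$$

The model is used only to rank estimators. Unbiasedness is still required for all potential outcomes.

**Theorem 2 (Existence and optimality).** *For any design as in Section 2.2, an unbiased estimator with finite risk exists if and only if (3) is solvable. In that case every unbiased estimator $\hat\tau$, linear or not, satisfies*

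$$\operatorname{Risk}(\hat\tau)\ \ge\ \operatorname{Risk}(\hat\tau^\star)=\operatorname{Risk}(\hat\tau_{\rm OLS})+\frac1{n^2}\sum_\alpha\sigma_\alpha^2\,b_\alpha^\top K_\alpha^+b_\alpha .\tag{6}$$

*If $\hat\tau$ is also equivariant, equality holds only if $\hat\tau=\hat\tau^\star$ almost everywhere.*

*Proof.* **Risk formula.** Let $\sigma_\tau^2=\operatorname{Var}(\varepsilon_i^{(1)}-\varepsilon_i^{(0)})$. The two vectors $a(S_\alpha;w_\alpha)$ have disjoint supports, and each sums to $n$. Expanding the square gives

$$n^2\operatorname{Risk}(\hat\tau(w))=\sum_\alpha\sigma_\alpha^2\,\mathbb E\|a(S_\alpha;w_\alpha)\|^2-n\sigma_\tau^2 .$$

The two summands in (2) are orthogonal, so $\mathbb E\|a(S;w)\|^2=\mathbb E\|a(S;0)\|^2+w^\top Kw$. This proves the equality in (6) and shows that $\hat\tau^\star$ has finite risk.

**Reduction.** Let $\bar\tau=n^{-1}\mathbf 1^\top Z(\beta_1-\beta_0)$. For unbiased $\hat\tau$,

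$$\operatorname{Risk}'(\hat\tau):=\sup_\beta\mathbb E_\varepsilon\mathbb E(\hat\tau-\bar\tau)^2=\operatorname{Risk}(\hat\tau)+\sigma_\tau^2/n .$$

The left side depends only on the law of the observed data. We may therefore work with $\operatorname{Risk}'$ and take $\varepsilon^{(1)}$ and $\varepsilon^{(0)}$ independent. From now on, $\hat\tau$ is unbiased and has finite risk.

**Solvability.** Let $v\in\ker K_1$. For each possible treated set $S$ we have $M_Sv=0$, so $T_Sv=T_SZ\gamma_S$ for some $\gamma_S$. Take $y^{(1)}=tv+\varepsilon^{(1)}$ and $y^{(0)}=\varepsilon^{(0)}$.

Under assignment $S$, the observed data are those of the working model with $(\beta_1,\beta_0)=(t\gamma_S,0)$. For this assignment, $\mathbb E_\varepsilon\hat\tau$ is therefore within $\{\operatorname{Risk}'(\hat\tau)/\mathbb P(S)\}^{1/2}$ of $t\,\mathbf 1^\top Z\gamma_S/n=t\,a(S;0)^\top v/n$. Averaging over $S$ and using unbiasedness gives $t\,b_1^\top v=O(1)$ as $t\to\infty$.

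Hence $b_1\perp\ker K_1$, so $b_1$ lies in the range of $K_1$. The other arm is identical.

**Lower bound.** Give the $\beta_\alpha$ independent $\mathcal N(0,tI)$ priors, and let $\mathbb E_t$ average over the prior, the noise and the assignment. Put $\phi=\hat\tau-\hat\tau^\star$. Then $\mathbb E_t\phi^2$ is bounded in $t$.

By (2), $a(S;w^\star)=T_S(w^\star+Z\theta_S)$ for a vector $\theta_S$. Thus $n(\hat\tau^\star-\bar\tau)$ is a difference over the two arms of

$$w^{\star\top}T_S\varepsilon+\theta_S^\top Z^\top T_S\varepsilon .$$

Given the assignment, the unobserved coordinates of $\varepsilon$ are centered and independent of the data. Also, $\phi$ has design mean zero for all fixed outcomes. Therefore

$$\mathbb E_t[\phi\,w^{\star\top}T_S\varepsilon]=\mathbb E_t[\phi\,w^{\star\top}\varepsilon]=0 .$$

Given the assignment, the centered Gaussian vector $Z^\top T_S\varepsilon-\sigma^2\beta/t$ is uncorrelated with the observed outcomes, hence independent of them. So

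$$\mathbb E_t[\phi\,\theta_S^\top Z^\top T_S\varepsilon]=\sigma^2t^{-1}\mathbb E_t[\phi\,\theta_S^\top\beta]=O(t^{-1/2}).$$

It follows that $\operatorname{Risk}'(\hat\tau)\ge\operatorname{Risk}'(\hat\tau^\star)+\mathbb E_t\phi^2-O(t^{-1/2})$. Letting $t\to\infty$ proves (6). If $\hat\tau$ is equivariant, $\mathbb E_t\phi^2$ does not depend on $t$, and equality forces it to vanish. ∎

**Example 1 (One spare observation is enough).** Consider complete randomization with $p+2\le\min(n_1,n_0)$, and suppose that any $p+1$ rows of $Z$ are linearly independent. Let $K_\alpha v=0$, so that $T_Sv=T_SZ\gamma_S$ for every set $S$ of size $n_\alpha$.

Two sets that differ by one swap share at least $p+1$ units, so they have the same $\gamma_S$. Swaps connect all sets, and hence $v$ lies in the column space of $Z$. Thus $K_\alpha$ is invertible on $\mathcal V$, and (3) is solvable.

## 5 Main results: which weights work

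### 5.1 Assumptions

Partition the units into any number of strata. Let $\mathbb P_0$ be the design that treats the same fraction $\rho_1$ of each stratum, uniformly and independently across strata. Complete randomization and matched pairs are special cases.

**Assumption 1 (Design).** For some such $\mathbb P_0$, some $D\ge1$ and some $c_0>0$:

1. $\mathbb P(S_1=S)\le D\,\mathbb P_0(S_1=S)$ for every $S$;
2. $\pi_{\alpha i}\ge c_0$ for all $\alpha$ and $i$;
3. $\mathbb P(\Omega)=1$, where $\Omega=\{G_{S_\alpha}\succeq\rho_\alpha I/4\text{ for }\alpha=0,1\}$.

Rerandomization (Morgan and Rubin, 2012) with acceptance probability $q$ has $D=1/q$. Selecting the best of $J$ draws has $D=J$. Condition 3 involves only covariates and can be enforced by redrawing.

**Assumption 2 (Complete randomization and residual regularity).** $\mathbb P_0$ is complete randomization with $n_1/n\to\rho_\infty\in(0,1)$, and $\mathbb P=\mathbb P_0(\cdot\mid\Omega)$. Moreover,

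$$\|r^{(\alpha)}\|^2/n\to v_\alpha\in(0,\infty),\qquad \|r^{(1)}-r^{(0)}\|^2/n\to v_\tau,\qquad \|r^{(\alpha)}\|_\infty=o(\sqrt n).$$

**Remark 5.1.** The residual conditions are equivalent to those of Song (2025). If $\kappa\log n\to0$, Lemma A.1(c) shows that $\mathbb P_0(\Omega^c)$ vanishes faster than every power of $n$. Then Assumption 1 eventually holds with $D=2$, and $\pi_{\alpha i}=\rho_\alpha+O(n^{-10})$.

Limits in probability and in distribution are consequently the same under $\mathbb P$ and $\mathbb P_0$. Exact unbiasedness refers to $\mathbb P$. The Neumann weights keep their original definition under $\mathbb P_0$.

### 5.2 Main results for residual-weighted estimators

Write $L=\log(eD)$ and $\bar v=(\|r^{(1)}\|^2+\|r^{(0)}\|^2)/n$.

**Theorem 3 (Oracle accuracy).** *There are $c,C>0$, depending only on $c_0$, with the following property. If Assumption 1 holds and $\kappa\log^2(nD)\le c$, then $K_\alpha\succeq(c_0/2)P$, so $\hat\tau^\star$ exists. For all potential outcomes,*

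$$n\,\mathbb E\big(\hat\tau^\star-\tau-\hat\tau^{\rm res}\big)^2\le C\kappa L^2\,\bar v .$$

To compare arbitrary weights with the oracle, define

$$\mathcal E_\alpha(w)=\sup_{r\in\mathcal V,\ \|r\|=1}\Big\{\mathbb E\Big(a(S_\alpha;w)^\top r-\sum_{i\in S_\alpha}r_i/\pi_{\alpha i}\Big)^2\Big\}^{1/2}.$$

This is $\sqrt n$ times the largest root-mean-square distance from the oracle in arm $\alpha$, over residuals with mean square one.

**Corollary 4 (All valid weights).**

*(a) Under the conditions of Theorem 3, every $w\in\mathbb R^n$ satisfies*

$$\tfrac{c_0}2\|P(w-w_\alpha^\star)\|\ \le\ \mathcal E_\alpha(w)\ \le\ \|P(w-w_\alpha^\star)\|+CL\sqrt\kappa .$$

*In particular, when $\kappa L^2\to0$, we have $\mathcal E_\alpha(w)\to0$ if and only if $\|P(w-w^\star_\alpha)\|\to0$.*

*(b) Under Assumption 2, if $\kappa\log^2n\to0$, then*

$$\sqrt n(\hat\tau^\star-\tau)\Rightarrow\mathcal N(0,\sigma^2_{\rm res}),\qquad\sigma^2_{\rm res}=\frac{v_1}{\rho_\infty}+\frac{v_0}{1-\rho_\infty}-v_\tau .\tag{7}$$

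*The usual variance estimator $\sum_\alpha n\|\hat r^{(\alpha)}\|^2/n_\alpha^2$ converges in probability to the conservative limit $\sigma^2_{\rm res}+v_\tau$.*

**Proposition 5 (Placebo regressions).** *Under the conditions of Theorem 3, run (5) with $\eta=8\log(nB)/(c_0B)$, where $B$ is large enough that $\eta\le1/2$. Averaging over both the placebo assignments and the experiment,*

$$n\,\mathbb E(\tilde\tau_B-\hat\tau^\star)^2\le CL\frac{\log(nB)}B\,\bar v,\qquad|\mathbb E\tilde\tau_B-\tau|\le C(nB)^{-4}\sqrt{\bar v}.$$

We now turn to the Neumann corrections. With $\nu_\alpha=n_{1-\alpha}/n_\alpha$, define

$$\begin{aligned}
\chi_{\alpha,1}&=\nu_\alpha^2\,(p/n)\,h-\nu_\alpha(\nu_\alpha-1)\,h\circ h,\\
\chi_{\alpha,2}&=\nu_\alpha^2\,\{h\circ(Hh)+H^{\circ2}h+H^{\circ3}\mathbf 1\},\\
\zeta_\alpha^{[d]}&=\nu_\alpha^2\,h\circ(Ph)+\mathbb I\{d\le1\}\,\chi_{\alpha,2}+\mathbb I\{d=0\}\,\chi_{\alpha,1}.
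\end{aligned}$$

Each of these vectors has norm $O(\sqrt n\,\kappa^2)$, because $|H_{ij}|\le\kappa$ and $\sum_jH_{ij}^2=h_i$.

**Theorem 6 (Leading bias).** *Suppose Assumption 2 holds and $\kappa\log^3n\to0$. For each fixed $d\ge0$,*

$$\hat\tau^{[d]}-\tau=\hat\tau^{\rm res}-\tfrac1n\langle\zeta_1^{[d]},r^{(1)}\rangle+\tfrac1n\langle\zeta_0^{[d]},r^{(0)}\rangle+o_P(n^{-1/2}+\kappa^2).$$

*For each fixed $k\ge0$, the same expansion holds for $\hat\tau^{\langle k\rangle}$, with $\zeta_\alpha^{[d]}$ replaced by $\{\nu_\alpha P\operatorname{diag}(h)\}^{k+1}\mathbf 1$ and with error $o_P(n^{-1/2}+\kappa^{k+1})$.*

**Corollary 7 (Sharp thresholds under diffuse leverage).** *Suppose Assumption 2 holds and $\kappa=O(p/n)$. The limit (7) holds*

- *for $\hat\tau^{[d]}$, with any fixed $d\ge0$, if $p=o(n^{3/4})$;*
- *for $\hat\tau^{\langle k\rangle}$, with any fixed $k\ge0$, if $p=o(n^{(2k+1)/(2k+2)})$.*

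*In neither statement can $o$ be replaced by $O$, even for binary outcomes.*

Sufficiency follows directly from Theorem 6 and the central limit theorem for $\hat\tau^{\rm res}$ (Hájek, 1960). Sharpness is proved in Section 6. The first statement includes the Lei–Ding estimator, whose correction in each arm equals that of $\hat\tau^{[0]}$ up to a factor $1+O(1/n)$.

**Remark 5.2 (Relation to the earlier claim).** Step 3-c in Appendix D.2 of Song (2025) applies Chebyshev's inequality to the difference between $\mathsf R^{[j]}$ and its sample analog. That difference is not centered. For $j=0$, its mean produces the term $\nu_\alpha^2\,h\circ(Ph)$, which no later correction removes. The ranges claimed there for $d=0$ and $d=1$ remain correct, by Corollary 7.

### 5.3 Proof sketch of Theorem 3

The weights $w^\star$ are defined only implicitly, and a priori they could have very large coordinates. The proof never bounds those coordinates. Instead, write $a(S;w^\star)=T_Sg(S)$ and use three facts.

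- *The vector $g$ controls its own fluctuations.* An exact swap identity bounds the discrete gradient of each $g_i$ by $C\sqrt\kappa\,\|g\|_\infty$.
- *Unbiasedness fixes its center.* We have $\mathbb E[g_i\mid i\in S]=1/\pi_i$. Together with the first fact, this keeps all $g_i$ close to $1/\pi_i$.
- *A swap acts through two units.* Replacing unit $j$ by unit $k$ changes the estimate by a difference of two terms, each a coordinate of $g$ times a fitted residual. This is close to the change in the oracle.

A moment inequality then bounds the distance from the oracle. Appendix B gives the full proof.

## 6 A worked example

Let $n=4p\ell$ with $\ell$ even. For each $s\in[p]$, give $\ell$ units the covariate vector $\sqrt{2p}\,e_s$ and $\ell$ units the vector $-\sqrt{2p}\,e_s$, where $e_s$ is a standard basis vector. Call this half of the population $A$. The other half has $x_i=0$.

Let $y_i^{(1)}=1$ on $A$ and $y_i^{(1)}=-1$ elsewhere. Let $y^{(0)}$ have entries $\pm1$ that sum to zero within each group of units sharing a covariate vector.

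The normalization of $X$ holds, and $r^{(\alpha)}=y^{(\alpha)}$. The residual conditions of Assumption 2 hold with $v_1=v_0=1$ and $v_\tau=2$. With $\gamma=p/n$, direct calculation gives

$$h=2\gamma\mathbf 1_A,\qquad Hh=H^{\circ3}\mathbf 1=0,\qquad H^{\circ2}h=4\gamma^2\mathbf 1_A,\qquad Ph=P\operatorname{diag}(h)\,r^{(1)}=\gamma r^{(1)} .$$

All the bias vectors in Theorem 6 are constant on $A$ and on its complement, so they are orthogonal to $r^{(0)}$. Write $\nu=n_0/n_1$. If $\gamma\log^3n\to0$, Theorem 6 gives the first five rows below. The last row is Proposition 1.

| Estimator | Leading bias |
|---|---|
| $\hat\tau_{\rm OLS}$ | $-\nu\gamma$ |
| $\hat\tau^{[0]}$ | $-2\nu(\nu+1)\gamma^2$ |
| $\hat\tau^{[1]}$ | $-3\nu^2\gamma^2$ |
| $\hat\tau^{[d]}$, every $d\ge2$ | $-\nu^2\gamma^2$ |
| $\hat\tau^{\langle k\rangle}$ | $-(\nu\gamma)^{k+1}$ |
| $\hat\tau^\star$ | exactly $0$ |

**Sharpness in Corollary 7.** Take $p=\ell^{2k+1}$ and let $\ell\to\infty$. Then $p\asymp n^{(2k+1)/(2k+2)}$, and $\sqrt n\,\gamma^{k+1}$ is a positive constant. The normal limit of $\sqrt n(\hat\tau^{\langle k\rangle}-\tau)$ therefore has a nonzero mean. The choice $p=\ell^3$ does the same for every $\hat\tau^{[d]}$. ∎

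**A counterexample to the earlier claim.** Take $\ell=j^2$ and $p=j^7$ with $j$ even, so that $n=4j^9$. Leverage is diffuse and the outcomes are bounded. The envelope assumption of Song (2025) holds at its canonical rates, by Lemma A.1(c) and Markov's inequality.

The growth condition $p^{d+3}(\log p)^{d+1}=o(n^{d+2})$ holds for every $d\ge2$. However, $\sqrt n\,\gamma^2=\sqrt j/8$. Hence

$$\sqrt n\,(\hat\tau^{[d]}-\tau)\to-\infty\quad\text{in probability.}$$

## 7 Conclusion

A fixed weighted sum of residuals can remove the entire bias of OLS adjustment, and the resulting estimator has the smallest worst-case anticipated variance of any unbiased estimator. The Neumann weights approximate only the first term of the required series, so their range ends at $p=n^{3/4}$. Inverting the expected residual-maker removes this barrier, and a small number of placebo regressions is enough to do so.

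The analysis has limits. Theorem 2 is an average-case comparison and does not give a smaller variance for every outcome vector. It applies when $p$ is proportional to $n$, but we prove no limit law in that regime. Theorem 3 requires $\kappa\log^2n$ to be small, and we do not claim that this logarithmic factor is optimal. We have not studied the step size in (5) numerically.

## References

- Abadie, A., Ghadiri, M., Jadbabaie, A. and JafariNodeh, M. (2025). Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials. arXiv:2511.03236.
- Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1.
- Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica* 92.
- Chiang, H. D., Matsushita, Y. and Otsu, T. (2023). Regression adjustment in randomized controlled trials with many covariates. arXiv:2302.00469.
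- Freedman, D. A. (2008). On regression adjustments to experimental data. *Adv. Appl. Math.* 40.
- Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.* 36.
- Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
- Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.
- Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.
- Isaki, C. T. and Fuller, W. A. (1982). Survey design under the regression superpopulation model. *J. Amer. Statist. Assoc.* 77.
- Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.
- Lee, T.-Y. and Yau, H.-T. (1998). Logarithmic Sobolev inequality for some models of random walks. *Ann. Probab.* 26.
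- Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.
- Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.
- Lu, X., Shi, L., Liu, H. and Ding, P. (2025). Conditional cross-fitting for unbiased machine-learning-assisted covariate adjustment in randomized experiments. Preprint.
- Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
- Mickey, M. R. (1959). Some finite population unbiased ratio and regression estimators. *J. Amer. Statist. Assoc.* 54.
- Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40.
- Patel, H. C. and Dharmadhikari, S. W. (1977). On linear invariant unbiased estimators in survey sampling. *Sankhyā C* 39.
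- Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22.
- Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539, version dated November 12, 2025.
- Spiess, J. (2018). Optimal estimation when researcher and social preferences are misaligned. Working paper.
- Théberge, A. (2022). A generalization of inverse probability weighting. *Survey Methodology* 48.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42.
- Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.

# Supplementary Material

- **Appendix A** collects the concentration inequalities.
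- **Appendix B** proves Theorem 3, Corollary 4 and Proposition 5.
- **Appendix C** proves Theorem 6.

Throughout, we fix one arm and drop its index. We write $\mathbb E_0$ and $\|\cdot\|_{L^t}$ for expectations and norms under $\mathbb P_0$. Since $\rho$ is the average of the $\pi_i$, Assumption 1 gives $c_0\le\rho\le1-c_0$. In Appendices A and B, constants $C$ depend only on $c_0$.

## A Concentration under stratified sampling without replacement

For $j\in S$ and $k\notin S$, let $S^{jk}=(S\setminus\{j\})\cup\{k\}$. Define

$$|\nabla f|^2(S)=\sum_{\text{strata }\mathcal B}\frac1{|\mathcal B|}\sum_{j\in\mathcal B\cap S,\ k\in\mathcal B\setminus S}\{f(S^{jk})-f(S)\}^2 .$$

We always have $|\nabla f|\le2\sqrt n\max|f|$. Also, for a fixed $S$,

$$|f(S^{jk})-f(S)|\le\phi_j+\phi_k\ \text{ for all such }j,k\quad\Longrightarrow\quad|\nabla f|^2(S)\le2\sum_l\phi_l^2 .\tag{A.1}$$

**Lemma A.1.** *Under Assumption 1, the following hold for every real function $f$, every $t\ge2$, every $0<s\le1$ and every $v\in\mathcal V$.*

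*(a)* $\|f-\mathbb E_0f\|_{L^t}\le C\sqrt t\,\||\nabla f|\|_{L^t}$.

*(b)* $\mathbb Ef^2\le e\,\|f\|_{L^{2L}}^2$.

*(c)* $\mathbb P_0(\|G_S/\rho-I\|>s)\le2(p+1)\exp\{-\rho s^2/(3\kappa)\}$.

*(d)* $\big\|\,\|Z^\top T_Sv\|\,\big\|_{L^t}\le C\sqrt{t\kappa}\,\|v\|$.

*Parts (a), (c) and (d) concern only $\mathbb P_0$ and require only $c_0\le\rho\le1-c_0$.*

*Proof.* (a) For a uniform $m'$-subset of $n'$ points, Lee and Yau (1998) prove

$$\operatorname{Ent}(\varphi^2)\le C\log\frac{n'^2}{m'(n'-m')}\cdot\frac1{n'}\,\mathbb E_0\sum_{j\in S,\,k\notin S}\{\varphi(S^{jk})-\varphi(S)\}^2$$

with a universal constant. Entropy tensorizes over strata, so $\operatorname{Ent}(\varphi^2)\le C\,\mathbb E_0|\nabla\varphi|^2$. This implies the Poincaré inequality, which is the case $t=2$.

For larger $t$ we follow Aida and Stroock (1994). Symmetry of swaps and convexity of $x\mapsto x^{t/2}$ give

$$\mathbb E_0\big|\nabla|f|^{t/2}\big|^2\le\tfrac{t^2}2\,\mathbb E_0\big[|f|^{t-2}|\nabla f|^2\big].$$

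By Hölder's inequality,

$$\frac{d}{dt}\|f\|_{L^t}^2=\frac2{t^2}\|f\|_{L^t}^{2-t}\operatorname{Ent}(|f|^t)\le C\,\||\nabla f|\|_{L^t}^2 .$$

Apply this to $f-\mathbb E_0f$ and integrate from $2$ to $t$.

(b) We have $\mathbb Ef^2\le(\mathbb E|f|^{2L})^{1/L}\le D^{1/L}\|f\|_{L^{2L}}^2$, and $D^{1/L}\le e$.

(c) Suppose first that each stratum is sampled with replacement. Then $G_S$ is a sum of independent positive semidefinite matrices of norm at most $\kappa$, with total mean $\rho I$. The stated bound is the matrix Chernoff inequality (Tropp, 2012), whose proof bounds $\mathbb E\operatorname{tr}e^{\theta G_S}$ for real $\theta$.

Sampling without replacement does not increase the expectation of a convex function of the sum (Gross and Nesme, 2010). Applying this to one stratum at a time transfers the bound to $\mathbb P_0$.

(d) The vector $Z^\top T_Sv$ has mean $\rho Z^\top v=0$. Applying (a) with $t=2$ and (A.1) to each coordinate gives $\mathbb E_0\|Z^\top T_Sv\|^2\le C\kappa\|v\|^2$. By (A.1), the norm of this vector has gradient at most $\sqrt{2\kappa}\,\|v\|$. Now apply (a) to the norm. ∎

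## B Deferred proofs of Theorem 3 and its consequences

### B.1 Proof of Theorem 3

Put $\Lambda=\log(nD)$. Since $\kappa\ge1/n$, taking $c$ small ensures that $n\ge3$, $L\le\Lambda$ and $\kappa\le\rho/8$. Define

$$\mathcal G=\{S:G_S\succeq\rho I/4\},\qquad\mathcal G'=\{S:G_S\succeq\rho I/2\}.$$

By Lemma A.1(c) and $\kappa\Lambda^2\le c$, for small $c$ and $2\le t\le4\Lambda$,

$$\mathbb P_0(S\notin\mathcal G')^{1/t}\le2n\exp\{-c_0\Lambda/(48c)\}\le n^{-2}.\tag{B.1}$$

**Step 1. Invertibility of $K$.** For $v\in\mathcal V$,

$$v^\top Kv=\sum_i\pi_iv_i^2-\mathbb E\big[(Z^\top T_Sv)^\top G_S^{-1}(Z^\top T_Sv)\big].\tag{B.2}$$

By Lemma A.1(b) and (d), this is at least $(c_0-C\kappa L)\|v\|^2\ge(c_0/2)\|v\|^2$. Since $b\in\mathcal V$, equation (3) is solvable.

On $\mathcal G$ we have $\|a(S;0)\|^2\le4n/\rho$. Hence $\|b\|$ and $\|w^\star\|$ are at most $C\sqrt n$. For $S\in\mathcal G$ define

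$$g(S)=w^\star+ZG_S^{-1}Z^\top(\mathbf 1-T_Sw^\star),$$

and put $g(S)=0$ otherwise. Then $\|g\|\le C\sqrt n$ everywhere, and $a(S;w^\star)=T_Sg(S)$ on $\mathcal G$.

**Step 2. Two swap identities.** Let $S\in\mathcal G'$ and $S'=S^{jk}$. Then $G_{S'}\succeq(\rho/2-\kappa)I$, so $S'\in\mathcal G$. Write $g=g(S)$, $g'=g(S')$ and $Q=ZG_S^{-1}Z^\top$.

We have $g'-g=Z\theta$ for some $\theta$. By (2), $Z^\top T_{S'}g'=Z^\top T_Sg$, which reads $G_S\theta=z_jg_j'-z_kg_k'$. Therefore

$$g_i'-g_i=Q_{ij}g_j'-Q_{ik}g_k'\qquad\text{for all }i.\tag{B.3}$$

Since $|Q_{il}|\le2\kappa/\rho\le1/4$, it follows that

$$\|g'\|_\infty\le2\|g\|_\infty,\qquad\|g'-g\|_\infty\le C\kappa\|g\|_\infty .\tag{B.4}$$

Next fix $r\in\mathcal V$. Let $\hat\beta=G_S^{-1}Z^\top T_Sr$ and $\tilde r=r-Z\hat\beta$. By (2), replacing $r$ by $\tilde r$ does not change $g'^\top T_{S'}r-g^\top T_Sr$. Moreover, $(g'-g)^\top T_S\tilde r=\theta^\top Z^\top T_S\tilde r=0$. Hence

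$$g'^\top T_{S'}r-g^\top T_Sr=g_k'\tilde r_k-g_j'\tilde r_j .\tag{B.5}$$

**Step 3. The vector $g$ is bounded.** Let $\mathsf m=\|\,\|g\|_\infty\|_{L^{4\Lambda}}$, which is finite. On $\mathcal G'$ we have $\sum_lQ_{il}^2=z_i^\top G_S^{-2}z_i\le C\kappa$. So (B.3), (B.4) and (A.1) give $|\nabla g_i|\le C\sqrt\kappa\,\|g\|_\infty$ there. Off $\mathcal G'$, we have $|\nabla g_i|\le Cn$.

Lemma A.1(a), (B.1) and $\kappa\ge1/n$ now give

$$\|g_i-\mathbb E_0g_i\|_{L^t}\le C\sqrt{t\kappa}\,(1+\mathsf m),\qquad2\le t\le4\Lambda .$$

Equation (3) says that $\mathbb E[\mathbb I\{i\in S\}g_i]=1$. By Lemma A.1(b),

$$|1-\pi_i\mathbb E_0g_i|\le\mathbb E|g_i-\mathbb E_0g_i|\le C\sqrt{L\kappa}\,(1+\mathsf m).$$

Combining the last two displays,

$$\|g_i-1/\pi_i\|_{L^t}\le C\sqrt{t\kappa}\,(1+\mathsf m),\qquad2L\le t\le4\Lambda.\tag{B.6}$$

Take $t=4\Lambda$ and bound the maximum over $i$ by the $\ell_t$ norm. Since $n^{1/(4\Lambda)}\le e$,

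$$\mathsf m\le1/c_0+C\sqrt{\Lambda\kappa}\,(1+\mathsf m).$$

For small $c$, the coefficient of $1+\mathsf m$ is at most $1/2$. Therefore $\mathsf m\le C$.

**Step 4. Distance from the oracle.** Let $f(S)=g(S)^\top T_Sr-\sum_{i\in S}r_i/\pi_i$. For $S\in\mathcal G'$, (B.4) and (B.5) show that the hypothesis of (A.1) holds with

$$\phi_l=|g_l-1/\pi_l|\,|r_l|+C\kappa\|g\|_\infty|r_l|+2\|g\|_\infty|z_l^\top\hat\beta| .$$

Also $\sum_l(z_l^\top\hat\beta)^2=\|\hat\beta\|^2\le C\|Z^\top T_Sr\|^2$. Thus, on $\mathcal G'$,

$$|\nabla f|\le C\Big\{\sum_l(g_l-1/\pi_l)^2r_l^2\Big\}^{1/2}+C\|g\|_\infty\big(\kappa\|r\|+\|Z^\top T_Sr\|\big).$$

Each term has $L^{2L}$ norm at most $C\sqrt{L\kappa}\,\|r\|$. For the first, use Minkowski's inequality and (B.6). For the second, use the Cauchy–Schwarz inequality, $\|\,\|g\|_\infty\|_{L^{4L}}\le\mathsf m$, and Lemma A.1(d). Off $\mathcal G'$ we have $|\nabla f|\le Cn\|r\|$, which contributes at most $C\|r\|/n$ by (B.1).

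Lemma A.1(a) therefore gives $\|f-\mathbb E_0f\|_{L^{2L}}\le CL\sqrt\kappa\,\|r\|$. By unbiasedness, $\mathbb Ef=0$. Lemma A.1(b) then yields

$$\mathbb Ef^2\le\mathbb E(f-\mathbb E_0f)^2\le C\kappa L^2\|r\|^2 .\tag{B.7}$$

Finally, $n(\hat\tau^\star-\tau-\hat\tau^{\rm res})$ is the difference of the functions $f$ for the two arms. ∎

### B.2 Proof of Corollary 4

(a) Let $v=P(w-w^\star)$. The variable inside $\mathcal E(w)$ equals $f+v^\top M_Sr$. The upper bound follows from (B.7) and $\|M_S\|\le1$. The mean of this variable is $v^\top Kr$, so $\mathcal E(w)\ge\|Kv\|\ge(c_0/2)\|v\|$.

(b) By Theorem 3 and Remark 5.1, $\hat\tau^\star-\tau$ equals the residual difference in means up to $o_P(n^{-1/2})$. Hájek's (1960) central limit theorem gives (7).

Lemma A.1(d) gives $\|\hat r\|^2=\sum_{i\in S}r_i^2+O_P(\kappa n)$. Under $\mathbb P_0$, this sum has mean $\rho\|r\|^2$ and variance at most $\sum_ir_i^4=o(n^2)$. The limit of the variance estimator follows. ∎

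### B.3 Proof of Proposition 5

Let $\omega=a(S;w^\star)-\mathbf 1$. This vector lies in $\mathcal V$ and has mean zero. For $r\in\mathcal V$, we have $\omega^\top r=f+\sum_{i\in S}r_i/\pi_i$. The last sum has $\mathbb P$-mean zero and gradient at most $C\|r\|$. By Lemma A.1(a), (b) and (B.7),

$$\mathbb E\,\omega\omega^\top\preceq VP,\qquad V=CL .$$

The error $\delta_t=\tilde w_t-w^\star$ lies in $\mathcal V$ and satisfies $\delta_{t+1}=(P-\eta M)\delta_t-\eta\omega$. Here $(M,\omega)$ is evaluated at $\tilde S_{t+1}$ and is independent of $\delta_t$.

Suppose $\mathbb E\,\delta_t\delta_t^\top\preceq\lambda_tP$. Since $\mathbb E\omega=0$, the cross terms in $\mathbb E\,\delta_{t+1}\delta_{t+1}^\top$ are

$$\eta^2\,\mathbb E[M\delta_t\omega^\top+\omega\delta_t^\top M]\preceq\eta^2\,\mathbb E[M\delta_t\delta_t^\top M+\omega\omega^\top]\preceq\eta^2(\lambda_tK+VP).$$

Also $\mathbb E(P-\eta M)^2=P-(2\eta-\eta^2)K$. For $\eta\le1/2$, it follows that

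$$\mathbb E\,\delta_{t+1}\delta_{t+1}^\top\preceq\lambda_t\{P-2\eta(1-\eta)K\}+2\eta^2VP\preceq\{(1-\eta c_0/2)\lambda_t+2\eta^2V\}P .$$

Starting from $\lambda_0=\|w^\star\|^2\le Cn$, we obtain

$$\lambda_B\le Cn(nB)^{-4}+4\eta V/c_0\le CL\log(nB)/B .$$

The actual assignment is independent of $\delta_B$, so $\mathbb E(\delta_B^\top M_Sr)^2\le\lambda_B\|r\|^2$. This proves the first bound.

For the second, $\mathbb E\delta_B=-(P-\eta K)^Bw^\star$ has norm at most $C\sqrt n\,(nB)^{-4}$, and the bias in the arm is $n^{-1}r^\top K\,\mathbb E\delta_B$. ∎

## C Deferred proof of Theorem 6

Let $m=\rho n$ and $\nu=(1-\rho)/\rho$. Steps 1 and 2 hold uniformly over $r\in\mathcal V$ with $\|r\|^2=n$. We write $A\simeq A'$ if $A-A'=o(n^{-1/2}+\kappa^2)$ uniformly over these $r$.

**Step 1. Reduction to three Neumann terms.** Put $\epsilon_i=\mathbb I\{i\in S\}/\rho-1$. Then

$$\bar x=\frac1n\sum_i\epsilon_ix_i,\qquad u=u_0-\bar x\bar r,\qquad\Delta=-W+\bar x\bar x^\top,$$

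where

$$u_0=\frac1n\sum_i\epsilon_ix_ir_i,\qquad W=\frac1n\sum_i\epsilon_i(x_ix_i^\top-I).$$

All these quantities are bounded for every $S$, because $0\preceq G_S\preceq I$. The variance formula for a sample mean gives

$$\mathbb E_0\big(\|\bar x\|^2+\|u_0\|^2+\|u\|^2\big)=O(\kappa),\qquad\mathbb E_0\bar r^2=O(1/n).$$

Let $s=C\sqrt{\kappa\log n}$ with $C$ large. By Lemma A.1(c), the event $\mathcal H=\{\|G_S/\rho-I\|\le s\}$ has probability $1-O(n^{-10})$. Both $\bar x$ and $W$ are blocks of $G_S/\rho-I$. So on $\mathcal H$ their norms are at most $s$, and $\|\Delta\|\le2s$.

On $\Omega$ we have $\Sigma\succeq I/4$, so $\mathsf R$ is bounded. By Proposition 1, $n^{-1}\langle b,r\rangle=\mathbb E(\mathsf R-\bar r)$, and $\mathbb E\bar r=O(n^{-10})$ by Remark 5.1. On $\mathcal H$ we have $|\mathsf R^{[j]}|\le(2s)^j\|\bar x\|\|u\|$. Since $\kappa s^3=o(\kappa^2)$,

$$\tfrac1n\langle b,r\rangle\simeq\sum_{j=0}^2\mathbb E_0\mathsf R^{[j]},\qquad\mathbb E_0\mathsf R^{[j]}\simeq0\quad\text{for each fixed }j\ge3.\tag{C.1}$$

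Replacing $u$ by $u_0$ changes these expectations by $O(s^2n^{-1/2})$. On $\mathcal H$ we also have $\Delta^2=W^2+O(s^3)$. Hence

$$\begin{aligned}
\mathbb E_0\mathsf R^{[0]}&\simeq\mathbb E_0\,\bar x^\top u_0,\\
\mathbb E_0\mathsf R^{[1]}&\simeq\mathbb E_0\big[-\bar x^\top Wu_0+\|\bar x\|^2\bar x^\top u_0\big],\\
\mathbb E_0\mathsf R^{[2]}&\simeq\mathbb E_0\,\bar x^\top W^2u_0 .
\end{aligned}$$

**Step 2. Four moments.** Each term on the right has the form $\sum A_{i_1\dots i_q}\epsilon_{i_1}\cdots\epsilon_{i_q}$ with $q\le4$. In each case the array $A$ sums to zero over any one index.

The moment $\mathbb E_0\,\epsilon_{i_1}\cdots\epsilon_{i_q}$ depends only on which indices coincide. It is within $O(1/n)$ of its value under independent Bernoulli$(\rho)$ sampling. Möbius inversion on the partitions $\sigma$ of $[q]$ therefore gives

$$\mathbb E_0\sum A_{i_1\dots i_q}\epsilon_{i_1}\cdots\epsilon_{i_q}=\sum_\sigma c_\sigma\sum_{\substack{(i_1,\dots,i_q)\text{ constant}\\ \text{on the blocks of }\sigma}}A_{i_1\dots i_q}.$$

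Up to $O(1/n)$, the coefficient $c_\sigma$ is the product of the cumulants of $\epsilon_1$ whose orders are the block sizes. The second and third cumulants are $\nu$ and $\nu(\nu-1)$. Partitions with a singleton block contribute zero.

The arrays for the first three terms are

$$n^{-1}H_{ij}r_j,\qquad n^{-1}(H_{ij}H_{jk}-H_{ik}/n)\,r_k,\qquad n^{-2}H_{ij}H_{kl}\,r_l .$$

For the third array, the three pairings sum to $n^{-2}(p+2)\langle h,r\rangle$. We obtain

$$\mathbb E_0\,\bar x^\top u_0\simeq\frac\nu n\langle h,r\rangle,\qquad\mathbb E_0\,\bar x^\top Wu_0\simeq\frac{\nu(\nu-1)}n\langle h\circ h,r\rangle,\qquad\mathbb E_0\|\bar x\|^2\bar x^\top u_0\simeq\frac{\nu^2p}{n^2}\langle h,r\rangle .$$

The array for $\bar x^\top W^2u_0$ is

$$A_{ijkl}=\frac{r_l}n\Big(H_{ij}H_{jk}H_{kl}-\frac{H_{ij}H_{jl}+H_{ik}H_{kl}}n+\frac{H_{il}}{n^2}\Big).$$

Its diagonal sum is $O(\kappa^3)$. On the patterns $(i,i,j,j)$, $(i,j,j,i)$ and $(i,j,i,j)$, the first product sums respectively to

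$$\tfrac1n\langle h\circ(Hh),r\rangle,\qquad\tfrac1n\langle H^{\circ2}h,r\rangle,\qquad\tfrac1n\langle H^{\circ3}\mathbf 1,r\rangle .$$

On each pattern, the rest of the bracket is at most $3\kappa|H_{ij}|/n+\kappa/n^2$ in absolute value. Since $\sum_j|H_{ij}|\le\sqrt{n\kappa}$ and $\sum_i|r_i|\le n$, it contributes $O(\kappa^{3/2}n^{-1/2})$. Altogether,

$$\mathbb E_0\mathsf R^{[0]}\simeq\tfrac\nu n\langle h,r\rangle,\qquad\mathbb E_0\mathsf R^{[1]}\simeq\tfrac1n\langle\chi_1,r\rangle,\qquad\mathbb E_0\mathsf R^{[2]}\simeq\tfrac1n\langle\chi_2,r\rangle.\tag{C.2}$$

**Step 3. The bias vectors.** Put $\psi_d=b-\rho Pw^{[d]}$. Because (C.1) and (C.2) are uniform in $r$, they combine with (1) to give, in Euclidean norm,

$$b=\nu Ph+O(\sqrt n\,\kappa^2)+o(1),$$

$$\psi_d=P\big(\mathbb I\{d=0\}\chi_1+\mathbb I\{d\le1\}\chi_2\big)+o(1+\sqrt n\,\kappa^2).$$

For a unit vector $v\in\mathcal V$,

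$$\mathbb E_0\|Z^\top T_Sv\|^2=\rho(1-\rho)\frac n{n-1}\sum_i(h_i+1/n)v_i^2 .$$

On $\mathcal H$ we have $G_S^{-1}=\rho^{-1}I+O(s)$. Substituting into (B.2) and using Remark 5.1 gives, in operator norm,

$$N=\nu P\operatorname{diag}(h)P+O(\kappa s+1/n).$$

In particular $\|N\|=O(\kappa)$. For fixed $k$, equation (4) now yields

$$Kw^{\langle k\rangle}-b=-N^kb=-\{\nu P\operatorname{diag}(h)\}^{k+1}\mathbf 1+o(1+\sqrt n\,\kappa^{k+1}).\tag{C.3}$$

For the Neumann weights, $Kw^{[d]}=(\bar\pi/\rho)(P-N)(b-\psi_d)$ and $\bar\pi/\rho=1+O(n^{-10})$. Using (C.3) with $k=1$,

$$Kw^{[d]}-b=-Nb-\psi_d+N\psi_d+o(1)=-P\zeta^{[d]}+o(1+\sqrt n\,\kappa^2).\tag{C.4}$$

**Step 4. From the bias to the expansion.** Now let $r$ be the actual residual vector. For deterministic weights $w$, put $v=P(w-w^\star)$. Then $Kv=Kw-b$, so $\|v\|\le C\|Kw-b\|$ by Theorem 3. The arm estimates with weights $w$ and $w^\star$ differ by $n^{-1}v^\top M_Sr$, where

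$$v^\top M_Sr=\sum_{i\in S}v_ir_i-(Z^\top T_Sv)^\top G_S^{-1}(Z^\top T_Sr).$$

The first term has standard deviation at most $C\|v\|\|r\|_\infty$. By Lemma A.1(b) and (d), the second has expected absolute value at most $C\kappa\|v\|\|r\|$. Both bounds are $o(\sqrt n\,\|v\|)$. Therefore

$$\tfrac1nv^\top M_Sr=\tfrac1n\langle Kw-b,r\rangle+o_P\big(n^{-1/2}\|Kw-b\|\big).$$

Theorem 3 gives $\hat\tau^\star-\tau=\hat\tau^{\rm res}+o_P(n^{-1/2})$. Inserting (C.4) or (C.3) for each arm proves both expansions. ∎
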